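# The Exact Minimax Width of Robust Simultaneous Confidence Corridors for Weakly Dependent Gaussian Images

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how wide a simultaneous confidence corridor for a mean image must be when $m$ of $n$ images are arbitrary outliers, independent of the clean images. Let the clean images be Gaussian on $N$ pixels, with unit variances and weak spatial dependence. Suppose that $n,N\to\infty$, $\log n=N^{o(1)}$, and $m/n$ is bounded away from $1/2$. We prove that the minimax half-width is asymptotically equal to
$$\max\left\{\sqrt{\frac{2\log N}{n-m}},\ \Phi^{-1}\!\left(\frac{n}{2(n-m)}\right)\right\}.$$
The first term is the half-width of an oracle who knows the outliers, and the second is Huber's minimax bias. Thus robustness costs nothing below a sharp threshold: the oracle's Bonferroni corridor remains asymptotically valid after a change of center. When $\log N=o(n)$, the threshold is $\sqrt{4n\log N/\pi}$ outliers. For independent pixels and $m$ of this order, every pixelwise estimator needs more than the sum of the two terms. Our construction retains the images that are exchangeable with a majority. For unknown symmetric errors without moment conditions, with $n>(\log N)^{18}$ and $m=O(\sqrt{n\log N})$, it also gives a corridor that selects Huber constants at each pixel.

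**Key words and phrases:** Exchangeability; Huber contamination; Imaging data; Minimax constant; Robust inference; Simultaneous confidence corridors.

## 1. Introduction

A simultaneous confidence corridor (SCC) localizes effects in a mean image while controlling the error over all pixels. Corridors centered at an average, such as those of Wang et al. (2020), can be destroyed by a few corrupted scans. Building on work for curves (Lima et al., 2019), Long et al. (in press) proposed an SCC centered at a Huber spline estimator. In their simulations it keeps its coverage when 5% to 10% of the images carry artifacts, but on clean data it is about 20% to 60% wider than the nonrobust corridor. They attribute this to a trade-off between robustness and efficiency, and leave the choice of the Huber constant open. This raises a basic question: how much width does robustness have to cost?

For a single mean, the answer is classical. Huber (1964) found the smallest possible worst-case bias. Huber (1968) found the shortest confidence interval, which pays for both sampling error and bias. For many means, minimax results are mostly known up to constant factors (Chen et al., 2018; Hammami, 2026), as are results on adaptation to an unknown contamination level (Luo and Gao, 2026; Diakonikolas et al., 2026). Such results cannot distinguish the sum of two error terms from their maximum, so they cannot decide whether a trade-off exists.

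Sharper results concern negligible contamination. Resende (2024) and Kock and Preinerstorfer (2025) prove Gaussian and bootstrap approximations for trimmed and winsorized means. They allow heavy tails and a stronger adversary than ours, but need $m=o(\sqrt n)$. Su (2027) determines optimal excess widths of simultaneous intervals without contamination.

In this paper, we solve the problem for weakly dependent Gaussian images with known variances, when the outliers are independent of the clean images. This independence holds in Huber's mixture model and in the stripe and square scenarios of Long et al. (in press). There are three contributions.

First, the minimax half-width is asymptotically the *maximum* of the oracle half-width and Huber's bias, with constant one. This holds for every contamination fraction bounded away from $1/2$. In particular, the classical trade-off disappears below an explicit threshold.

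Second, the gain requires comparing pixels. When the two terms are small and comparable, Huber's estimator is optimal among pixelwise estimators, yet it needs more than their sum.

Third, the mechanism does not depend on normality. For unknown symmetric errors and $m=O(\sqrt{n\log N})$, we construct a corridor that chooses among Huber constants separately at each pixel.

Sampling error and bias add only if the outliers distort a pixel where the clean noise is extreme. Outliers that are independent of the noise can ensure this only by distorting very many pixels, and then they cease to be exchangeable with the clean images. Our filter detects this failure of exchangeability. Filtering across coordinates is familiar from Diakonikolas et al. (2019). Canonne et al. (2023) showed that independent outliers are less harmful than adaptive ones in mean testing, and stressed that a filter must preserve this independence. We preserve it with a random threshold, a device used in replicable learning by Impagliazzo et al. (2022).

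Section 2 describes the model and the estimator. Section 3 gives the minimax theory, and Section 4 treats unknown error distributions. Section 5 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2. Models and Estimation Methods

### 2.1. Contaminated Images

Let $\Omega$ be a set of $N$ pixels, of any shape and dimension. We observe $Y_1,\ldots,Y_n\in\mathbb R^\Omega$. Let $m\ge1$ be known, and put $c=n-m$ and $\varepsilon=m/n$. For an unknown set $I$ of $c$ indices,
$$Y_i(z)=\mu(z)+e_i(z),\qquad i\in I,\ z\in\Omega, \tag{2.1}$$
where the $e_i$ are independent copies of a random field $e$. The mean $\mu\in\mathbb R^\Omega$ is unrestricted.

The other $m$ images are *outliers*. They and the set $I$ are independent of the clean errors, but may depend on $\mu$ and on the procedure. By conditioning, we treat them as deterministic. Since surplus clean images may be counted as outliers, $m$ need only be an upper bound. We write $Y(z)=(Y_1(z),\ldots,Y_n(z))^\top$.

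Fix $\alpha\in(0,1/2)$. For a given law of $e$, the *minimax half-width* $W^*$ is the infimum of all $w$ for which some, possibly randomized, estimator satisfies
$$P(\|\widehat\mu-\mu\|_\infty\le w)\ge1-\alpha\quad\text{for all }\mu,\ I,\text{ and outliers}. \tag{2.2}$$
Let $\xi,\xi_1,\xi_2,\ldots$ be independent standard normal variables, with density $\phi$ and distribution function $\Phi=1-\bar\Phi$. Define
$$L=\log N,\quad B=\log(nN),\quad \omega=\sqrt{2L/c},\quad b=\Phi^{-1}\!\left(\frac n{2c}\right),\quad q=\bar\Phi^{-1}\!\left(\frac{\alpha}{2N}\right).$$
An oracle who knows $I$ has the Bonferroni half-width $q/\sqrt c\sim\omega$.

### 2.2. The Exchangeability Filter

Let $\mathcal F$ be a finite class of Borel functions $F:\mathbb R^n\to[0,1]$ that is closed under permutations of the coordinates. Let $M$ be a positive integer, and let $\Lambda\ge1$ be the dependence bound of Section 3. Write $s_{ij}$ for the map that exchanges coordinates $i$ and $j$, and put
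$$\widehat S(F)=\Big\{\sum_{z}F(Y(z))\Big\}^{1/2},\qquad \tau=\{\Lambda\log(N|\mathcal F|)\}^{1/2}.$$

**Algorithm 1.**

1. For all $i,j$, compute $\widehat\rho(i,j)=\max_{F\in\mathcal F}|\widehat S(F)-\widehat S(F\circ s_{ij})|$.
2. Draw $T$ uniformly from $\{5\tau,10\tau,\ldots,5M\tau\}$, independently of the data.
3. Retain the images in $\widehat J=\{j:\operatorname{median}_{1\le i\le n}\widehat\rho(i,j)\le T\}$.

We use two choices of $(\mathcal F,M)$.

*Many images, $n>L^{18}$.* Let $n_0=\lceil B^7\rceil$ and $M=\lceil B^4\rceil$. For disjoint index sets $P,Q$ of size $n_0$, let $F_{P,Q}(x)$ be the indicator that the empirical distribution functions of $(x_i)_{i\in P}$ and $(x_i)_{i\in Q}$ differ somewhere by more than $2B^{-3}$. The class $\mathcal F$ consists of all these indicators.

*Few images, $n\le L^{18}$.* Let $M=\lceil nL\rceil$. The class $\mathcal F$ consists of truncated Gaussian error probabilities composed with finitely many orthogonal maps. It is defined in Section S3.

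### 2.3. The Estimator

Fix $\eta>0$ and set
$$w=\max\{q/\sqrt c,\ (1+\eta)b\},\qquad h=E(w-\xi)_+=w\Phi(w)+\phi(w). \tag{2.3}$$
Let $\kappa\in(0,1/4)$ be the constant of Lemma 4. The following steps are performed at each pixel, which we omit from the notation.

Let $\theta_0$ be the median of all $n$ values. With many images, let $Y_i'$ be the projection of $Y_i$ onto $[\theta_0-B,\theta_0+B]$. With few images, let $Y_i'=Y_i$. Let $\bar Y$ be the average of $Y_i'$ over $\widehat J$. Define two one-sided M-estimates $\theta_-$ and $\theta_+$ by
$$\sum_{i\in\widehat J}(Y_i'-\theta_-)_+=\sum_{i\in\widehat J}(\theta_+-Y_i')_+=c(h-\kappa w).$$
They are unique because $h>w$. Our estimator is
$$\widehat\mu=\text{the projection of }\bar Y\text{ onto }[\min(\theta_-,\theta_0),\ \max(\theta_+,\theta_0)]. \tag{2.4}$$
If $\widehat J$ is empty, we put $\widehat\mu=\theta_0$.

## 3. Asymptotic Properties of the Estimator

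All limits are taken along sequences of problems. Remainder terms are uniform in $\mu$, $I$, the outliers, and the error laws allowed by the assumptions.

**(A1)** $n,N\to\infty$, $\varepsilon\le\varepsilon_0$ for a fixed $\varepsilon_0<1/2$, and $\Lambda\log n=N^{o(1)}$.

**(A2)** For all nonnegative Borel functions $f_z$,
$$E\prod_z f_z(e(z))\le\prod_z\{Ef_z(e(z))^\Lambda\}^{1/\Lambda}.$$

**(A3)** $e\sim N(0,R)$, where $R$ is a correlation matrix with $\lambda_{\max}(R)\le\Lambda$.

Assumption (A1) puts no upper limit on the resolution $N$. Assumption (A2) expresses weak dependence. By Hölder's inequality, it holds if the pixels can be divided into $\Lambda$ classes with independent errors within each class, as under finite-range dependence. Theorem 1(i) of Chen et al. (2015) shows that (A3) implies (A2), and hence (A2) also holds for pixelwise transformations of such Gaussian fields. Known unequal variances reduce to (A3) by rescaling.

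**Theorem 1.** *(Minimax width) Under (A1) and (A3),*
$$W^*=\{1+o(1)\}\max(\omega,b).$$
*The lower bound holds even if $R$ is known. The upper bound uses only $\Lambda$.*

The upper bound holds in a stronger form, with no inflation of the oracle's critical value.

**Theorem 2.** *(Coverage at the oracle width) Under (A1) and (A3), for every fixed $\eta>0$, the estimator (2.4) satisfies*
$$P\left[\|\widehat\mu-\mu\|_\infty\le\max\left\{\frac{q}{\sqrt{n-m}},\ (1+\eta)b\right\}\right]\ge1-\alpha-o(1).$$

**Remark 1.** If $\limsup b/\omega<1$, then for small $\eta$ the corridor $\widehat\mu\pm q/\sqrt{n-m}$ is asymptotically valid. If $\liminf b/\omega>1$, no corridor of this width is valid. When $L=o(n)$, the threshold is $m\sim\sqrt{4nL/\pi}$, since $b\sim\varepsilon\sqrt{\pi/2}$ as $\varepsilon\to0$. When $L$ is proportional to $n$, a constant fraction of outliers costs nothing beyond the loss of those images.

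Call an estimator *pixelwise* if $\widehat\mu(z)$ is a function of $Y(z)$ alone. The function may vary with $z$. Let $\psi_k(x)=\max\{-k,\min(x,k)\}$ be Huber's score, and define
$$\sigma_k(z)=\frac{\{E\psi_k(e(z))^2\}^{1/2}}{P(|e(z)|\le k)},\qquad \gamma_k(z)=\frac{k}{P(|e(z)|\le k)}.$$
For standard normal errors we omit $z$ and put $H(t)=\inf_{k>0}(\sigma_k+t\gamma_k)$.

**Theorem 3.** *(Pixelwise estimators) Let $e$ have independent standard normal pixels. Suppose that $N\to\infty$, $L=o(n)$, and $\varepsilon/\omega\to t\in(0,\infty)$. Then the smallest half-width satisfying (2.2) among pixelwise estimators is $\{1+o(1)\}\omega H(t)$. It is attained by Huber's estimator with a constant $k$ solving*
$$E(|\xi|-k)_+=t\{E\psi_k(\xi)^2\}^{1/2}. \tag{3.1}$$

**Remark 2.** Since $\sigma_k>1$ and $\gamma_k>\sqrt{\pi/2}$, we have $H(t)>1+t\sqrt{\pi/2}$. Theorem 1 replaces this by $\max(1,t\sqrt{\pi/2})$. At the threshold $t=\sqrt{2/\pi}$, we have $H(t)\approx2.16$, so the best pixelwise corridor is more than twice as wide as the optimal one.

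Weak dependence cannot be dropped from Theorem 1. The next result gives the exact cost of one global factor.

**Corollary 1.** *Let $e$ be centered Gaussian with unit variances and all correlations equal to a fixed $\beta\in(0,1)$. Suppose that $N\to\infty$, $\log n=N^{o(1)}$, $L=o(n)$, and $\limsup b/\omega<1$. Then $W^*=\{1+o(1)\}(\omega\sqrt{1-\beta}+b\sqrt\beta)$.*

## 4. Robust Simultaneous Confidence Corridors for Unknown Error Laws

We now allow unknown, heavy-tailed error laws that vary across pixels. Fix a finite set $\mathcal K\subset(0,\infty)$ of Huber constants.

**(A4)** For a fixed $C_0$, each $e(z)$ has a symmetric density bounded by $C_0$, and $P(|e(z)|\le\min\mathcal K)\ge1/C_0$.

Run Algorithm 1 with the choice for many images, and put
$$K=2(1+5M\tau n_0)^2,\qquad \Delta=5mB^{-3}+n_0. \tag{4.1}$$
Lemma 2 shows that the retained outliers imitate the clean distribution at all but $K=N^{o(1)}$ pixels. At an ordinary pixel we therefore pay for multiplicity but not for bias. At an exceptional pixel we pay for bias but very little for multiplicity. The corridor covers both possibilities.

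Let $q_x=\{2\log(4x|\mathcal K|/\alpha)\}^{1/2}$. At the pixel $z$, define
$$U_k(\theta)=\sum_{i\in\widehat J}\psi_k(Y_i(z)-\theta),\qquad V_k(\theta)=\Big\{\sum_{i\in\widehat J}\psi_k(Y_i(z)-\theta)^2\Big\}^{1/2},$$
$$\mathcal C_1(z)=\{\theta:|U_k(\theta)|\le q_NV_k(\theta)+2k\Delta\text{ for all }k\in\mathcal K\},$$
$$\mathcal C_2(z)=\{\theta:|U_k(\theta)|\le q_KV_k(\theta)+km\text{ for all }k\in\mathcal K\}.$$
The corridor $\mathcal C(z)$ is the convex hull of $\mathcal C_1(z)\cup\mathcal C_2(z)$.

**Theorem 4.** *Assume (A1), $n>L^{18}$, and $m=O(\sqrt{nL})$.*

*(a) Under (A2) and (A4), $P\{\mu(z)\in\mathcal C(z)\text{ for all }z\}\ge1-\alpha-o(1)$. With probability tending to one, the half-length of every $\mathcal C(z)$ is at most $1+o(1)$ times*
$$\max\Big[\min_{k\in\mathcal K}\omega\sigma_k(z),\ \ \min_{k\in\mathcal K}\varepsilon\gamma_k(z),\ \ \tfrac12\min_{k\in\mathcal K}\{\omega\sigma_k(z)+\varepsilon\gamma_k(z)\}\Big]. \tag{4.2}$$

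*(b) Let $\varepsilon/\omega\to t\in(0,\infty)$. Suppose that an estimator satisfies (2.2) whenever the pixel errors are independent and have symmetric densities that are bounded by one and within total variation distance $\sqrt\omega$ of $\phi$. Then*
$$w\ge\{1-o(1)\}\,\omega\max\{1,\ t\sqrt{\pi/2},\ H(t)/2\}.$$

**Remark 3.** Near the normal law, (4.2) is within any prescribed factor $1+\eta$ of the lower bound once $\mathcal K$ is rich enough. The three minima in (4.2) generally occur at different constants. The corridor obtains all three at each pixel without knowing the error law.

## 5. Conclusion and Discussions

For weakly dependent Gaussian images, the minimax corridor is asymptotically as narrow as two elementary obstacles permit: the sampling error when the outliers are known, and the bias when infinitely many images are available.

The results are asymptotic and information-theoretic. The classes $\mathcal F$ have size $\exp\{B^{O(1)}\}$, and our remainder terms involve large powers of $B$, so we make no claim about performance at current sample sizes. We do not know whether the threshold can be attained in polynomial time. The proofs use the independence of the outliers from the clean errors throughout.

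Apart from Corollary 1, we do not treat strong low-rank dependence, which is present in the simulations of Long et al. (in press). Their spline estimator also pools neighboring pixels, so it is not covered by Theorem 3.

## Supplementary Material

### S1. Properties of the Filter

Put $S(F)=\{\sum_zEF(Y(z))\}^{1/2}$. If a map $g$ preserves the law of every $Y(z)$, then $S(F\circ g)=S(F)$ for all $F$. This applies to permutations of $I$.

**Lemma 1.** *Assume (A2) and $m<n/2$. There is a set $D$ of outlier indices, which depends on $T$ but not on the clean errors, with the following properties.*

*(i) $|S(F)-S(F\circ s_{ij})|\le5M\tau$ for all $F\in\mathcal F$, $i\in I$, and $j\in D$.*

*(ii) For each $u>0$, with probability at least $1-2/N-m/(Mu)$, we have $I\subset\widehat J$ and $|\widehat J\,\triangle\,(I\cup D)|<u$.*

*Proof.* Applying (A2) to one clean image at a time extends it to functions of the columns $Y(z)$. Hence, for real $\lambda$,
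$$E\exp\{\lambda\widehat S(F)^2/\Lambda\}\le\prod_z\{Ee^{\lambda F(Y(z))}\}^{1/\Lambda}\le\exp\{S(F)^2(e^\lambda-1)/\Lambda\}.$$
Chernoff's bound and the inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ give $P\{|\widehat S(F)-S(F)|>\tau\}\le2e^{-\tau^2/\Lambda}$. With probability at least $1-2/N$, therefore, $|\widehat S-S|\le\tau$ on all of $\mathcal F$. We work on this event.

Define $\rho(i,j)$ like $\widehat\rho(i,j)$, with $S$ in place of $\widehat S$. Then $|\widehat\rho-\rho|\le2\tau$, and $\rho(i,j)=0$ for $i,j\in I$. For $i,i'\in I$ and $j\notin I$, we have $s_{i'j}=s_{ii'}s_{ij}s_{ii'}$. Since $\mathcal F$ is closed under permutations, it follows that $\rho(i',j)=\rho(i,j)$.

For every $j$, then, $\rho(i,j)$ takes a common value $\rho_j$ over $i\in I$. As $I$ is a strict majority, the median in Algorithm 1 is within $2\tau$ of $\rho_j$. In particular, $I\subset\widehat J$.

Let $D=\{j\notin I:\rho_j\le T\}$, which gives (i). An outlier $j$ can belong to exactly one of $\widehat J$ and $D$ only if $|\rho_j-T|\le2\tau$. This has probability at most $1/M$. Markov's inequality gives (ii). ∎

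Let $G_z$ be the distribution function of $\mu(z)+e(z)$.

**Lemma 2.** *Assume (A1), (A2), and $n>L^{18}$, and define $K,\Delta$ by (4.1). Then $K=N^{o(1)}$. There is a set $Z$ of at most $K$ pixels, which depends on $T$ but not on the clean errors, such that with probability $1-o(1)$ we have $I\subset\widehat J$ and*
$$\sup_{y}\Big|\sum_{j\in\widehat J\setminus I}\big[1\{Y_j(z)\le y\}-G_z(y)\big]\Big|\le\Delta\quad\text{for all }z\notin Z. \tag{S.1}$$

*Proof.* Since $|\mathcal F|\le n^{2n_0}$, we have $K\le\Lambda B^{O(1)}=N^{o(1)}$. For large $n$ we also have $B\le2n^{1/18}$, so $2n_0\le c$.

Put $\delta=B^{-3}$. Let $Z$ consist of the pixels where the supremum in (S.1), computed with $D$ in place of $\widehat J\setminus I$, exceeds $4\delta m+n_0$. Lemma 1(ii) with $u=\delta m$ gives (S.1) with probability at least $1-2/N-1/B$.

It remains to bound $|Z|$. If $z\in Z$, then $|D|>n_0$, and at some point $y_z$ the empirical distribution function of $(Y_j(z))_{j\in D}$ differs from $G_z$ by more than $4\delta$. Fix $Q\subset I$ of size $n_0$, and draw $P\subset D$ of size $n_0$ uniformly at random. At $y_z$, the empirical distribution functions of $P$ and $Q$ each have variance at most $1/(4n_0)\le\delta^2/4$. By Chebyshev's inequality, $F_{P,Q}(Y(z))=1$ with probability at least $1/2$. Hence some $P$ satisfies $S(F_{P,Q})^2\ge|Z|/2$.

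Choose $P'\subset I\setminus Q$ of size $n_0$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $S(F_{P',Q})^2\le4Ne^{-2n_0\delta^2}\le1$. Exchange $P$ with $P'$ by $n_0$ transpositions. Lemma 1(i) gives $S(F_{P,Q})\le1+5M\tau n_0$, so $|Z|\le K$. ∎

By integration by parts, (S.1) implies that every continuous monotone $f$ satisfies
$$\Big|\sum_{j\in\widehat J\setminus I}\Big\{f(Y_j(z))-\int f\,dG_z\Big\}\Big|\le\Delta(\sup f-\inf f),\qquad z\notin Z. \tag{S.2}$$

### S2. Two Lemmas for Gaussian Images

For an index set $A$, let $1_A\in\mathbb R^n$ be its indicator vector, and let $\mathcal H_A$ be the space of vectors supported on $A$ with sum zero. Let $\mathbb G$ be the group of orthogonal maps that are the identity on $\mathcal H_I^\perp$. Under (A3), every element of $\mathbb G$ preserves the law of every $Y(z)$.

The next lemma turns contrasts between outliers and the clean average into contrasts among clean images.

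**Lemma 3.** *Let $D$ be disjoint from $I$, with $1\le d=|D|\le\min(m,c-2)$, and let $\varepsilon\le\varepsilon_0<1/2$. There is a product $g=g_1\cdots g_\ell$, with $\ell\le C(\varepsilon_0)d$, such that*
$$g^\top(1_{\{j\}}-1_I/c)\in\mathcal H_I\quad\text{for all }j\in D.$$
*Each factor is an element of $\mathbb G$ or a transposition $s_{ij}$ with $i\in I$ and $j\in D$.*

*Proof.* Choose $D'\subset I$ of size $d$, and put $A=I\setminus D'$. Let $s$ exchange $D$ and $D'$ by $d$ disjoint transpositions. Take unit vectors
$$u\propto1_D/d-1_I/c,\qquad u_1\propto1_{D'}/d-1_A/(c-d),\qquad u_2\in\mathcal H_A.$$
They are orthonormal. The first two span the zero-sum vectors supported on $I\cup D$ that are constant on each of $A,D',D$, and $su_2=u_2$. Hence $\mathcal V=\operatorname{span}(u,u_1,u_2)$ is invariant under $s$.

Direct calculation gives $\langle u,su\rangle=-d/c$. Thus the angle $\vartheta$ between $u$ and $-su$ satisfies
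$$\arccos\{\varepsilon_0/(1-\varepsilon_0)\}\le\vartheta<\pi/2.$$
Rotations of the plane $\operatorname{span}(u_1,u_2)$ belong to $\mathbb G$ and rotate $\mathcal V$ about $u$.

Suppose that a line in $\mathcal V$ makes an angle $\chi\le\pi/2$ with $u$. Such a rotation can give it any angle in $[|\chi-\vartheta|,\chi+\vartheta]$ with $-su$. Choose the angle $\min(\chi+\vartheta,\pi/2)$ and then apply $s$. The new line makes this angle with the line through $u$.

Start from $u$ and perform this step as many times as the least odd integer not below $\pi/(2\vartheta)$. The resulting map sends $u$ into $\operatorname{span}(u_1,u_2)\subset\mathcal H_I$. The rotations fix $\mathcal H_D$ and $\mathcal H_{D'}$, and $s$ exchanges these spaces. So the map also sends $\mathcal H_D$ to $\mathcal H_{D'}\subset\mathcal H_I$. The vectors in the lemma lie in $\mathcal H_D\oplus\mathbb Ru$, and we let $g$ be the transpose of this map. ∎

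**Lemma 4.** *There is $\kappa\in(0,1/4)$, depending only on $\varepsilon_0$, with the following property. Let $\varepsilon\le\varepsilon_0$, $w\ge b$, $h=E(w-\xi)_+$, and $0\le d\le m$. Let $\zeta\sim N(0,1/c)$ be independent of the $\xi_i$, and put $V=\sum_{i\le c+d}(\xi_i-w)_++d\zeta_+$. Then*
$$P\{V>c(h-2\kappa w)\}\le2\exp\{-(1/2+\kappa)cw^2\}.$$
*The same bound holds with $V$ replaced by $\sum_{i\le c}(\xi_i-w)_++dE(\xi-w)_+$.*

*Proof.* We write $\Phi,\bar\Phi,\phi$ for their values at $w$. Put $r=d/c$, $r_0=\varepsilon_0/(1-\varepsilon_0)$, and $a=2\Phi-1$. Since $m/c=2\Phi(b)-1$, we have $r\le\min(a,r_0)$. For $\lambda>0$,
$$\mathfrak m(\lambda):=Ee^{\lambda(\xi-w)_+}=\Phi+e^{\lambda^2/2-\lambda w}\Phi(\lambda-w)\ge1,\qquad Ee^{\lambda d\zeta_+}\le2e^{c\lambda^2r^2/2}.$$
Therefore $Ee^{\lambda(V-ch)}\le2e^{-c\Psi(\lambda)}$, where
$$\Psi(\lambda)=\lambda h-(1+a)\log\mathfrak m(\lambda)-\lambda^2r^2/2.$$
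By Jensen's inequality, this bound also holds for the second variable in the lemma. It suffices to find $\lambda\le2w$ with $\Psi(\lambda)\ge(1/2+5\kappa)w^2$.

*Case $a\le1/2$.* Take $\lambda=2w$, so that $\mathfrak m(\lambda)=2\Phi$. The function $f(x)=\phi(x)/\Phi(x)$ is convex (Sampford, 1953), and $f'(0)=-2/\pi$. Hence
$$wf(w)-\log(2\Phi)=\int_0^wxf'(x)\,dx\ge-w^2/\pi.$$
It follows that
$$\Psi(2w)/w^2\ge(1+a)(1-1/\pi)-2a^2\ge0.52.$$
The last inequality holds at $a=0$ and $a=1/2$, and thus between them by concavity.

*Case $a\ge1/2$.* Take $\lambda=w$, and use $\log\mathfrak m(w)\le\mathfrak m(w)-1=\sqrt{\pi/2}\,\phi-\bar\Phi$. Rearranging gives
$$\Psi(w)\ge\frac{w^2}2+\frac{(a^2-r^2)w^2}2+2\Phi\phi\left\{\frac w{2\Phi}+\Big(1+\frac{aw^2}{1+a}\Big)\frac{\bar\Phi}\phi-\sqrt{\frac\pi2}\right\}.$$
The ratio $w/(2\Phi)$ increases in $w$, so it is at least $\Phi^{-1}(3/4)/1.5>0.449$. Birnbaum's (1942) inequality gives
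$$\bar\Phi/\phi\ge\frac{2}{w+\sqrt{w^2+4}}\ge\frac{2}{2+w+w^2/4}.$$
The middle term in braces is therefore at least $2(1+w^2/3)/(2+w+w^2/4)$. This exceeds $0.81$, because $0.38-0.81w+0.464w^2$ has negative discriminant. Since $\sqrt{\pi/2}<1.254$, we obtain
$$\Psi(w)/w^2\ge1/2+(a^2-r^2)/2+0.005\,\phi/w^2.$$
If $a\ge(1+r_0)/2$, the second term is bounded below by a positive constant. Otherwise $w$ is bounded, and the third term is bounded below. ∎

### S3. Proof of Theorem 2

At each pixel we measure all values from $\mu(z)$. Note that $cw^2\ge q^2\sim2L$, so the bound in Lemma 4 is $o(1/N)$.

By Lemma 1, $I\subset\widehat J$ with probability $1-o(1)$. With probability at least $1-2nNe^{-B^2/8}\to1$, all clean errors lie in $[-B/2,B/2]$. In that case $|\theta_0|\le B/2$ and $Y_i'=e_i$ for $i\in I$. We work on these two events.

**Step 1: necessary conditions for an error.** Let $\mathcal E_z$ be the event that, for both signs,
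$$\#\{i\in I:\pm e_i(z)\le w\}>n/2\quad\text{and}\quad\sum_{i\in I}(w\mp e_i(z))_+\ge c(h-\kappa w).$$
On $\mathcal E_z$ we have $|\theta_0|\le w$, $\theta_+\le w$, and $\theta_-\ge-w$. Thus $|\widehat\mu|\le w$, whatever the outliers are.

For some $\kappa_1=\kappa_1(\varepsilon_0,\eta)>0$ and all large $N$,
$$P(\mathcal E_z^c)\le4e^{-\kappa_1cw^2}\le p_0:=4N^{-\kappa_1}. \tag{S.3}$$
Indeed, Gaussian concentration bounds the failure probability of each sum by $e^{-\kappa^2cw^2/2}$. For the counts, note that $n/2=c\Phi(b)$. Put $a_0=1-1/\{2(1-\varepsilon_0)\}$ and $w_1=\{4(\log2)/a_0\}^{1/2}$.

- If $w\le w_1$, apply Hoeffding's inequality with $\Phi(w)-\Phi(b)\ge\phi(w_1)\eta w/(1+\eta)$.
- If $w>w_1$, failure requires at least $a_0c$ signed errors to exceed $w$. This has probability at most $2^ce^{-a_0cw^2/2}\le e^{-a_0cw^2/4}$.

This proves (S.3). If $cw^2\ge2L/\kappa_1$, a union bound proves the theorem. We may therefore assume $cw^2=O(L)$. Then $m=c\{2\Phi(b)-1\}\le cw=O(\sqrt{nL})$.

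By (2.4), $\widehat\mu>w$ also requires $\bar Y>w$ or $\theta_->w$. That is, it requires
$$\sum_{i\in\widehat J}Y_i'>|\widehat J|w\quad\text{or}\quad\sum_{i\in\widehat J}(Y_i'-w)_+>c(h-\kappa w). \tag{S.4}$$
The event $\widehat\mu<-w$ requires the same with $-Y_i'$ in place of $Y_i'$.

**Step 2: many images.** Take $Z$ from Lemma 2. It is independent of the clean errors, so by (S.3) an error on $Z$ has probability at most $Kp_0=o(1)$.

Let $z\notin Z$, and let $f(x)$ be $x$ or $(x-w)_+$. Apply (S.2) to $f$ composed with the projection onto $[\theta_0-B,\theta_0+B]$. This projection changes $\int f\,d\Phi$ by at most $E(|\xi|-B/2)_+\le1/n$. Hence
$$\sum_{j\in\widehat J\setminus I}f(Y_j')\le mEf(\xi)+2B\Delta+1.$$
Since $B\le2n^{1/18}$,
$$2B\Delta+1=O(B^{-2}\sqrt{nL}+B^8)=o(\sqrt{n/L}).$$
The first event in (S.4) now implies $\sum_{i\in I}e_i(z)>cw-o(\sqrt{n/L})$. This has probability at most
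$$\bar\Phi\{q-o(L^{-1/2})\}=\{1+o(1)\}\alpha/(2N).$$
The second event implies $\sum_{i\in I}(e_i(z)-w)_++mE(\xi-w)_+>c(h-2\kappa w)$. By Lemma 4, this has probability $o(1/N)$. Summing over pixels and both signs proves the theorem in this case.

**Step 3: few images.** For $0\le d\le m$ and $v\in\mathbb R^d$, define
$$p_1(v)=P\Big\{\sum_{i\le c}\xi_i+\sum_{j\le d}v_j>(c+d)w\Big\},$$
$$p_2(v)=P\Big\{\sum_{i\le c}(\xi_i-w)_++\sum_{j\le d}(v_j-w)_+>c(h-\kappa w)\Big\}.$$
Both functions are nondecreasing in each coordinate.

We first define $\mathcal F$. For each $1\le d\le m$, take the reference sets $I_0=\{1,\ldots,c\}$ and $D_0=\{c+1,\ldots,c+d\}$. Let $g_1\cdots g_\ell$ be the product of Lemma 3 for these sets; the lemma applies because $c-m\ge2$ for large $n$. For $k=1,2$ and both signs, put
$$F(x)=\min\Big[1,\ p_0^{-1}p_k\big(\{\pm(x_j-\bar x_{I_0})+\kappa w\}_{j\in D_0}\big)\Big], \tag{S.5}$$
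where $\bar x_{I_0}$ is the average over $I_0$. Let $\mathcal F$ consist of all $F\circ g_1\circ\cdots\circ g_l$, for $0\le l\le\ell$, composed with all permutations. This class depends only on known quantities, and $\log|\mathcal F|=O(n\log n)$. As $n\le L^{18}$, we have $\ell M\tau=N^{o(1)}$.

By Lemma 1(ii) with $u=1$, we have $\widehat J=I\cup D$ with probability $1-o(1)$. Condition on $T$. Then $D$ and the outlier residuals $v(z)=(Y_j(z)-\mu(z))_{j\in D}$ are deterministic. An error requires both $\mathcal E_z^c$ and one of the events (S.4) or their reflections. It is therefore enough to prove, uniformly in $T$, that
$$\sum_{\pm}\sum_{k=1}^2\sum_z\min\{p_0,p_k(\pm v(z))\}\le\alpha+o(1). \tag{S.6}$$

If $D$ is empty, then $p_1=\bar\Phi(w\sqrt c)\le\alpha/(2N)$, and $p_2=o(1/N)$ by Lemma 4. This gives (S.6).

Otherwise, relabel the images so that $I=I_0$ and $D=D_0$, and take $F$ as in (S.5). Let $\bar e(z)$ be the average clean error. With probability $\Phi(\kappa w\sqrt c)=1-o(1)$, we have $\pm\bar e(z)\le\kappa w$. On this event the argument of $p_k$ in $F(Y(z))$ dominates $\pm v(z)$. Consequently,
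$$\Phi(\kappa w\sqrt c)\sum_z\min\{p_0,p_k(\pm v(z))\}\le p_0S(F)^2. \tag{S.7}$$

Pass from $F$ to $F\circ g$ one factor at a time. A factor from $\mathbb G$ leaves $S$ unchanged. A transposition changes it by at most $5M\tau$, by Lemma 1(i). Hence
$$\sqrt{p_0}\,S(F)\le\sqrt{p_0}\,S(F\circ g)+5\ell M\tau\sqrt{p_0}=\sqrt{p_0}\,S(F\circ g)+o(1). \tag{S.8}$$

By Lemma 3, the contrasts $x_j-\bar x_I$, $j\in D$, evaluated at $x=gY(z)$, involve only clean errors. Since $g$ is orthogonal, they are centered Gaussian with covariances $1\{j=j'\}+1/c$. They thus have the law of $(\xi_{c+j}+\zeta)_{j\le d}$, and
$$p_0S(F\circ g)^2\le N\bar p_k,\qquad \bar p_k=Ep_k\{(\xi_{c+j}+\zeta+\kappa w)_{j\le d}\}. \tag{S.9}$$

With $r=d/c\le1$,
$$\bar p_1=\bar\Phi\left(w\sqrt c\ \frac{1+(1-\kappa)r}{\sqrt{1+r+r^2}}\right)\le\bar\Phi(w\sqrt c)\le\frac\alpha{2N},$$
because $(1+3r/4)^2\ge1+r+r^2$. Also,
$$(\xi+\zeta+\kappa w-w)_+\le(\xi-w)_++\zeta_++\kappa w,$$
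so Lemma 4 gives $\bar p_2=o(1/N)$. Together, (S.7)–(S.9) prove (S.6). ∎

### S4. Proofs of Theorem 1 and Corollary 1

We use two standard facts (Huber, 1964; Chen et al., 2018).

First, suppose that laws $P_\pm$ have total variation distance $\varepsilon'/(1-\varepsilon')$. Then $(1-\varepsilon')\max(P_+,P_-)$ is a probability law, and for each sign it can be written as $(1-\varepsilon')P_\pm+\varepsilon'Q_\pm$.

Second, suppose that $m\to\infty$ and $\limsup\varepsilon'/\varepsilon<1$. If each image is made an outlier independently with probability $\varepsilon'$, there are at most $m$ outliers with probability $1-o(1)$. An estimator satisfying (2.2) then has coverage at least $1-\alpha-o(1)$.

*Proof of Theorem 1.* The upper bound follows from Theorem 2, applied with $\alpha/2$ and arbitrarily small $\eta$.

For the first lower bound, fix $I$ and set all outliers to zero. Under the prior $\mu\sim N(0,uR)$, the posterior covariance is $R/(c+1/u)$. Anderson's (1955) inequality says that a centered Gaussian law gives the largest mass to the centered translate of a symmetric convex set. Letting $u\to\infty$, we see that every estimator satisfies
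$$\inf_\mu P(\|\widehat\mu-\mu\|_\infty\le x/\sqrt c)\le P(\|e\|_\infty\le x)\le\{1-2\bar\Phi(x)\}^{N/\Lambda}. \tag{S.10}$$
The last inequality is (A2). For $x=(1-\eta)\sqrt{2L}$, the right side tends to zero. Thus $W^*\ge\{1-o(1)\}\omega$.

The second lower bound is needed only along subsequences with $b\ge\omega$, and there $m\to\infty$. Put $\varepsilon'=(1-\eta)\varepsilon$ and $b'=\Phi^{-1}[1/\{2(1-\varepsilon')\}]$. Then $b'\ge\{1-C(\varepsilon_0)\eta\}b$.

Fix a pixel $z_0$ and let $\mu_\pm=\pm b'R(\cdot,z_0)$. The laws $N(\mu_\pm,R)$ have total variation distance $2\Phi(b')-1=\varepsilon'/(1-\varepsilon')$, so they have a common contaminated law. If $w<b'$, the two coverage events are disjoint under this law. Each has probability at least $1-\alpha-o(1)$, which is impossible because $\alpha<1/2$. ∎

*Proof of Corollary 1.* Subtract from each image its spatial average. The clean images then have variance $(1-\beta)(1-1/N)$ and, after rescaling, satisfy (A3) with $\Lambda=2$. By Theorem 2 at level $\alpha/2$, their mean can be estimated within $\{1+o(1)\}\omega\sqrt{1-\beta}$.

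The clean spatial averages have variance $\beta+o(1)$. By Hoeffding's inequality, the median of all $n$ spatial averages has error at most $\{\sqrt\beta+o(1)\}(b+L^{1/4}n^{-1/2})$ with probability $1-o(1)$. Adding the two estimates gives the upper bound.

For the lower bound, take $b'$ as above along subsequences with $m\to\infty$. Take $b'=0$ along subsequences with bounded $m$, where $b=o(\omega)$. Draw $X_i$ independently from the common contaminated law of $N(\pm b',1)$, and put
$$Y_i(z)=\mu_0(z)+\sqrt\beta X_i+\sqrt{1-\beta}\,\xi_{iz},$$
with independent standard normal $\xi_{iz}$. These data are a contaminated sample for each of the means $\mu_0\pm b'\sqrt\beta$. Hence, for every $\mu_0$, we have $\|\widehat\mu-\mu_0\|_\infty\le w-b'\sqrt\beta$ with probability at least $1-2\alpha-o(1)$. Reveal the $X_i$ and apply (S.10) with $n\sim c$ images. This gives $w-b'\sqrt\beta\ge\{1-o(1)\}\omega\sqrt{1-\beta}$. ∎

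### S5. Proof of Theorem 3

A solution $k$ of (3.1) exists by continuity. Put $\nu^2=E\psi_k(\xi)^2$ and $\bar\psi(x)=x-\psi_k(x)$, so that $E|\bar\psi(\xi)|=t\nu$. Integration by parts gives
$$P(|\xi|\le k)=E\xi\psi_k(\xi)=\nu^2+kt\nu.$$
Therefore $\sigma_k+t\gamma_k=1/\nu$, and $H(t)\le1/\nu$.

*Upper bound.* Fix any $k'>0$, and let $\theta=(1+\eta)\omega(\sigma_{k'}+t\gamma_{k'})$. If Huber's estimate with constant $k'$ exceeds $\mu(z)+\theta$, then $\sum_{i\in I}\psi_{k'}(e_i(z)-\theta)\ge-mk'$. The mean of this sum is $-\{1+o(1)\}c\theta P(|\xi|\le k')$. The event thus requires a deviation of at least $\{1+\eta-o(1)\}\sqrt{2L}$ standard deviations. As $L=o(n)$, Bernstein's inequality bounds its probability by $o(1/N)$. The other side is symmetric. Taking the infimum over $k'$ gives the upper bound.

*Lower bound.* Let $\theta=(1-\eta)\omega/\nu$, and suppose that $w<\theta$. Let $P_\pm$ have densities proportional to $\phi\,e^{\pm\theta\bar\psi}$. Their total variation distance is $\theta t\nu+O(\theta^2)\sim(1-\eta)\varepsilon$. They therefore have a common contaminated law $(1-\varepsilon')P_\pm+\varepsilon'Q_\pm$, with $\varepsilon'\sim(1-\eta)\varepsilon$.

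For each $z$, there is a sign $s_z$ such that $|\widehat\mu(z)-s_z\theta|>w$ with probability at least $1/2$ when $Y(z)$ is an i.i.d. sample from this law. Set $\mu(z)=s_z\theta$. Mark each image as an outlier with probability $\varepsilon'$, and draw the outliers from $\bigotimes_zQ_{s_z}$.

Given the marks, the errors at different pixels are independent events. Let $p_z$ be their conditional probabilities. Let $\widetilde p_z$ be the corresponding probabilities when the clean values are drawn from $P_{s_z}$ instead of $N(s_z\theta,1)$. Since $E\widetilde p_z\ge1/2$, for any $\eta'>0$ we have $N^{-1}\sum_z\widetilde p_z\ge\eta'$ with probability at least $1/2-\eta'$.

The log-likelihood ratio of $P_\pm$ to $N(\pm\theta,1)$ is $\mp\theta\psi_k$ plus a constant. Under $P_\pm$, it has mean $\theta^2\nu^2/2+O(\theta^3)$ and variance $O(\theta^2)$. Its sum over the clean images has mean at most $\{(1-\eta)^2+o(1)\}L$ and variance $O(L)$. This sum is therefore at most $(1-\eta)L$ with probability $1-o(1)$, uniformly in the marks. A change of measure gives
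$$p_z\ge N^{-(1-\eta)}\{\widetilde p_z-o(1)\}.$$

Thus $\sum_zp_z\to\infty$ on an event of probability at least $1/2-\eta'$. The probability of an error somewhere is at least $1/2-\eta'-o(1)$, which contradicts (2.2) for small $\eta'$. Hence the minimal half-width is at least $\{1-o(1)\}\omega/\nu$. Together with the upper bound, this shows that $H(t)=1/\nu$ and proves the theorem. ∎

### S6. Proof of Theorem 4

*(a) Coverage.* By symmetry and Hoeffding's inequality, applied conditionally on the absolute values of the errors,
$$P\Big[\Big|\sum_{i\in I}\psi_k(e_i(z))\Big|>x\Big\{\sum_{i\in I}\psi_k(e_i(z))^2\Big\}^{1/2}\Big]\le2e^{-x^2/2}.$$
Take $Z$ from Lemma 2. Use $x=q_N$ for $z\notin Z$ and $x=q_K$ for $z\in Z$. Given $T$, the total failure probability over $z$ and $k$ is at most $\alpha$.

On the event of Lemma 2, $I\subset\widehat J$. The retained outliers contribute at most $km$ to $|U_k(\mu(z))|$ at every pixel. By (S.2) and symmetry, they contribute at most $2k\Delta$ outside $Z$. Hence, with probability at least $1-\alpha-o(1)$, we have $\mu(z)\in\mathcal C_1(z)$ outside $Z$ and $\mu(z)\in\mathcal C_2(z)$ on $Z$.

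*Width.* By the Dvoretzky–Kiefer–Wolfowitz inequality and $m=o(n)$, with probability $1-o(1)$,
$$\sup_{z,y}\Big|n^{-1}\sum_{i\in\widehat J}1\{Y_i(z)\le y\}-G_z(y)\Big|=o(1).$$
We work on this event. All thresholds defining $\mathcal C_1$ and $\mathcal C_2$ are $o(n)$. Each of their points $\theta$ thus satisfies $E\psi_k\{e(z)+\mu(z)-\theta\}=o(1)$. By (A4), this monotone function of $\theta$ vanishes at $\mu(z)$ and has slope bounded away from zero in a fixed neighborhood. Hence $\theta-\mu(z)=o(1)$ uniformly.

On such a shrinking neighborhood, the bound on the densities gives
$$-U_k'(\theta)=\{1+o(1)\}nP(|e(z)|\le k)\ \text{ a.e.},\qquad V_k(\theta)^2=\{1+o(1)\}nE\psi_k(e(z))^2.$$
For $\theta,\theta'\in\mathcal C_1(z)\cup\mathcal C_2(z)$ and every $k\in\mathcal K$, it follows that
$$|\theta-\theta'|\le\{1+o(1)\}\frac{|U_k(\theta)|+|U_k(\theta')|}{nP(|e(z)|\le k)}.$$
Now $q_N\sim\sqrt{2L}$, $q_K=o(\sqrt L)$, and $\Delta=o(\sqrt{nL})$. A point of $\mathcal C_1(z)$ therefore contributes at most $\omega\sigma_k(z)+o(\omega)$ to the right side. A point of $\mathcal C_2(z)$ contributes at most $\varepsilon\gamma_k(z)+o(\omega)$. Minimize over $k$ separately for the three kinds of pairs. Since $\sigma_k(z)$ is bounded away from zero, this gives (4.2).

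*(b)* The first two lower bounds follow from Theorem 1. For the third, take $k,\nu,\bar\psi$, and $\theta=(1-\eta)\omega H(t)$ as in the lower bound of Section S5. Let $P_0$ and $P_1$ have densities proportional to $\phi\,e^{\theta|\bar\psi|}$ and $\phi\,e^{\theta|\bar\psi|+\theta\psi_k}$.

The law $P_0$ is symmetric and within total variation distance $O(\theta)$ of $\phi$, and is eventually an admissible error law. We have $|\bar\psi(x)|+\psi_k(x)\ge x$, and the normalizing constant of $P_1$ is $1+\theta t\nu+O(\theta^2)$. Therefore $P_1\ge(1-\varepsilon')N(\theta,1)$ as measures, with $\varepsilon'\sim(1-\eta)\varepsilon$.

Under the null hypothesis, let all values be independent with law $P_0$, so that $\mu=0$. Under alternative $z$, replace $P_0$ by $P_1$ at the pixel $z$. This is a contaminated sample with $\mu(z)=\theta$ and a standard normal clean error at $z$.

Let $\mathcal L_z$ be the likelihood ratio of alternative $z$ to the null. Under that alternative, $\log\mathcal L_z$ has mean $\{(1-\eta)^2+o(1)\}L$ and variance $O(L)$. Under the null, the variables $\mathcal L_z1\{\mathcal L_z\le N^{1-\eta}\}$ are therefore independent, with mean $1-o(1)$ and second moment at most $N^{1-\eta}$. It follows that $N^{-1}\sum_z\mathcal L_z\to1$ in $L^1$. The mixture of the alternatives thus approaches the null in total variation.

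If $2w<\theta$, however, the event $\{\|\widehat\mu\|_\infty\le w\}$ has probability at least $1-\alpha$ under the null and at most $\alpha+o(1)$ under each alternative. This contradiction shows that $w\ge\theta/2$ eventually. ∎

## References

Anderson, T. W. (1955), "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proceedings of the American Mathematical Society*, 6, 170–176.

Birnbaum, Z. W. (1942), "An inequality for Mill's ratio," *The Annals of Mathematical Statistics*, 13, 245–246.

Canonne, C. L., Hopkins, S. B., Li, J., Liu, A., and Narayanan, S. (2023), "The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination," arXiv:2307.10273.

Chen, M., Gao, C., and Ren, Z. (2018), "Robust covariance and scatter matrix estimation under Huber's contamination model," *The Annals of Statistics*, 46, 1932–1960.

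Chen, W.-K., Dafnis, N., and Paouris, G. (2015), "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Advances in Mathematics*, 280, 643–689.

Diakonikolas, I., Gao, C., Kane, D. M., and Luo, Y. (2026), "Adaptive robust confidence sets in high dimensions," arXiv:2610.15723.

Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A., and Stewart, A. (2019), "Robust estimators in high dimensions without the computational intractability," *SIAM Journal on Computing*, 48, 742–864.

Hammami, A. (2026), "Minimax robust mean estimation under anisotropic Gaussian noise and star-shaped constraints," arXiv:2612.01712.

Huber, P. J. (1964), "Robust estimation of a location parameter," *The Annals of Mathematical Statistics*, 35, 73–101.

— (1968), "Robust confidence limits," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 10, 269–278.

Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022), "Reproducibility in learning," *Proceedings of the 54th ACM Symposium on Theory of Computing*.

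Kock, A. B. and Preinerstorfer, D. (2025), "High-dimensional Gaussian and bootstrap approximations for robust means," preprint.

Lima, I. R., Cao, G., and Billor, N. (2019), "Robust simultaneous inference for the mean function of functional data," *TEST*, 28, 785–803.

Long, Y., Cao, G., Kepplinger, D., and Wang, L. (in press), "Robust mean signal estimation and inference for imaging data," *Statistica Sinica*, doi:10.5705/ss.202024.0402.

Luo, Y. and Gao, C. (2026), "Adaptive robust confidence intervals," *The Annals of Statistics*, 54, 1128–1152.

Massart, P. (1990), "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *The Annals of Probability*, 18, 1269–1283.

Resende, L. (2024), "Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means," preprint.

Sampford, M. R. (1953), "Some inequalities on Mill's ratio and related functions," *The Annals of Mathematical Statistics*, 24, 130–132.

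Su, Z.-Y. (2027), "Optimal widths of simultaneous confidence intervals for high-dimensional means," arXiv:2612.47154.

Wang, Y., Wang, G., Wang, L., and Ogden, R. T. (2020), "Simultaneous confidence corridors for mean functions in functional data analysis of imaging data," *Biometrics*, 76, 427–437.
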